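# Traffic Equilibrium: Optimal Conversion of Approximate Link Flows to Path Flows and Strongly Acyclic Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hagstrom and Tseng showed that, for continuous pseudomonotone travel costs with no negative cycles, one linear program turns an exact link-flow equilibrium into a strongly acyclic solution of both the link-flow and the path-flow formulation. We prove this with the sign and continuity conditions imposed only on strongly acyclic flows, and we determine how well approximate solutions can be converted.

Let the costs be monotone and Lipschitz with no negative cycles, and let $H$ be the Lipschitz constant times the squared diameter of the set of path flows. From a solution with gap $\varepsilon\le H$, the linear program gives a strongly acyclic flow with gap at most $2\sqrt{H\varepsilon}$. With $k-1$ evaluations of the costs, we construct a path flow whose gap in both formulations is $O(\min\{\sqrt{H\varepsilon/k},H/k\})$, and $O(\min\{\sqrt{H\varepsilon}/k,H/k^2\})$ for symmetric costs. In the worst case over networks, no deterministic method improves these rates. Strong acyclicity has a price: for symmetric costs and $k^3\le10^{-7}H/\varepsilon$, the best gap that a deterministic method can guarantee for a strongly acyclic output is $\Theta(\sqrt{H\varepsilon/k})$.

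# 1 Introduction

A user equilibrium of a traffic network can be described by flows on links or by flows on routes. The two descriptions can disagree because a link flow may circulate around directed cycles. We study how to pass from one to the other, in particular when the solution at hand is only approximate, as the output of an iterative method usually is.

Consider a directed network with $n$ arcs, node-arc incidence matrix $A$, and commodities $j=1,\dots,q$. Commodity $j$ has a demand $d_j>0$ from an origin to a destination reachable from it, recorded in a supply vector $b^j$. The set of link flows is

$$L=\Big\{\sum_j x^j \;\Big|\; Ax^j=b^j,\ x^j\ge0\Big\}.$$

The set $P\subseteq L$ of path flows consists of the total arc flows obtained by splitting each demand over simple paths. Let $F(x)\in\Re^n$ be the vector of arc costs at the flow $x$. For $X=L$ or $X=P$, we call $x\in X$ an *$\varepsilon$-solution* if

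$$F(x)\cdot(x-u)\le\varepsilon\qquad\forall\,u\in X .$$

The least such $\varepsilon$ is the *gap* of $x$, and a solution is a flow with gap zero. The problem with $X=L$ is called LVI, and the problem with $X=P$ is called PVI.

A flow $x\in L$ is *strongly acyclic* if, in every representation $x=\sum_jx^j$ as above, no $x^j$ is positive on all arcs of a directed cycle. We write $L_S$ for the set of these flows. We say that $F$ is *cycle-wise nonnegative* on a set if, at each flow in the set, every directed cycle has nonnegative cost.

For separable costs, the relation between the two formulations is treated by Patriksson [17]. The closest work to ours is that of Hagstrom and Tseng [9], who build on Gallager [5]. Their Theorem 3.5 assumes that $F$ is cycle-wise nonnegative on $L$, and is either continuous and pseudomonotone on $L$ or strictly $f$-monotone on $L$. It concludes that one linear program converts any solution of LVI into a strongly acyclic solution, which also solves PVI. Graf, Harks and Schwarz [7] study a related equivalence for dynamic flows. These results concern exact equilibria.

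We improve the theorem of Hagstrom and Tseng in two ways. First, we weaken its hypotheses (Theorem 3.1). Second, we give a sharp version for approximate solutions.

For the latter, call $F$ *regular* if it is monotone and $\Lambda$-Lipschitz on $L$ and cycle-wise nonnegative on $P$. Call it *symmetric* if it is the gradient on $L$ of a differentiable function. Let $D$ be an upper bound on the diameter of $P$, and put

$$H=\Lambda D^2 .$$

A *method* is a deterministic procedure that is given the network, the demands, $\Lambda$, $D$, $\varepsilon$ and an $\varepsilon$-solution of LVI. It learns about $F$ only by evaluating it at adaptively chosen points of $L$. Let $0<\varepsilon\le H$, allow $N\ge0$ evaluations, and put $k=N+1$. Up to absolute constant factors, the best gap that a method can guarantee on all networks is as follows.

| Costs | Output | Optimal gap | Theorems |
|---|---|---|---|
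| regular | in $P$ | $\min\{\sqrt{H\varepsilon/k},\ H/k\}$ | 3.3, 4.1 |
| regular, symmetric | in $P$ | $\min\{\sqrt{H\varepsilon}/k,\ H/k^2\}$ | 3.3, 4.1 |
| regular, symmetric | in $L_S$ | $\sqrt{H\varepsilon/k}$, if $k^3\le10^{-7}H/\varepsilon$ | 3.4, 4.2 |

In each row the gap is the same in both formulations. The last two rows show that strongly acyclic solutions are harder to obtain than path-flow solutions, although for exact input one linear program delivers both.

The terms $H/k$ and $H/k^2$ are the familiar first-order rates without a starting solution [3, 13, 15, 16], and we claim no novelty for them. Our contribution is the dependence on $\varepsilon$ for the conversion problem, and the separation between $P$ and $L_S$. For unconstrained convex minimization, the gradient norm is known to obey a rate of order $\sqrt\varepsilon/k$ in the initial error [2, 10].

Several of our tools are borrowed. The square-root relation between weak and strong solutions is standard; see, e.g., [12]. Subproblems on contracted feasible sets are used by Doikov and Nesterov [4]. The descent argument in Theorem 3.4 follows Lacoste-Julien [11]. The lower bounds use resisting oracles [14] and local smoothing [8].

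Section 2 collects the lemmas we need. Section 3 gives the conversions, and Section 4 shows that they cannot be improved. Section 5 treats elastic demand, and Section 6 lists open questions. Norms are Euclidean, and $s_+=\max\{s,0\}$.

# 2 Preliminary Results

For $x\in L$, let DECOMP($x$) be the linear program $\min\{\mathbf 1\cdot y\mid y\in L,\ y\le x\}$. We use the following result in the form given in [9, Section 2].

**Decomposition Theorem** (Gallager [5]). *DECOMP($x$) has a solution, and every solution is strongly acyclic. If $x$ is strongly acyclic, then $x$ is the only solution.*

Moreover, $L_S\subseteq P$ [9, Lemma 2.2]. A *strongly acyclic part* of $x$ is any $\bar x\in L_S$ with $\bar x\le x$. The difference $x-\bar x$ is a nonnegative circulation, and hence a nonnegative combination of directed cycles.

**Lemma 2.1** *(a) If no directed cycle has negative cost under $c\in\Re^n$, then $c\cdot u$ is minimized over $L$ by a flow in $P$, found by shortest path computations.*

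*(b) If $y^\ell\in L$ converges to $z\in L_S$, then any strongly acyclic parts $\bar y^\ell$ of the $y^\ell$ converge to $z$.*

*Proof:* For (a), decompose each commodity flow into simple paths and cycles. Deleting the cycles and moving all flow to a cheapest simple path does not increase the cost.

For (b), the $\bar y^\ell$ are bounded, and each cluster point lies in $L$ and is at most $z$. By the Decomposition Theorem it equals $z$. ∎

Define the gap in LVI and a dual gap by

$$g(x)=\sup_{u\in L}F(x)\cdot(x-u),\qquad g^*(x)=\sup_{u\in P}F(u)\cdot(x-u).$$

If $F$ is cycle-wise nonnegative on $P$ and $y\in P$, Lemma 2.1(a) shows that $g(y)$ is also the gap of $y$ in PVI. If $F$ is monotone, every $\varepsilon$-solution of either formulation satisfies $g^*(x)\le\varepsilon$.

**Lemma 2.2** *If $F$ is cycle-wise nonnegative on $P$, then $g^*(\bar x)\le g^*(x)$ for every $x\in L$ and every strongly acyclic part $\bar x$ of $x$.*

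*Proof:* We have $F(u)\cdot(x-\bar x)\ge0$ for all $u\in P$. ∎

The next lemma describes what happens when we freeze most of the traffic and reassign the rest.

**Lemma 2.3** *Let $a\in P$ satisfy $g^*(a)\le\varepsilon$, and let $0<\gamma\le1$. Put $F'(v)=F((1-\gamma)a+\gamma v)$, and let $g'$ be the gap for $F'$. For every $v\in P$, the flow $y=(1-\gamma)a+\gamma v$ lies in $P$ and satisfies*

$$g(y)\le g'(v)+\frac{1-\gamma}{\gamma}\,\varepsilon .$$

*If $F$ is regular with constant $H$, then $F'$ is regular with constant $\gamma H$. If $F$ is symmetric, so is $F'$.*

*Proof:* Since $y-v=\frac{1-\gamma}{\gamma}(a-y)$, for every $u\in L$ we have

$$F(y)\cdot(y-u)=F'(v)\cdot(v-u)+\frac{1-\gamma}{\gamma}F(y)\cdot(a-y).$$

Here $F(y)\cdot(a-y)\le\varepsilon$, because $y\in P$ by convexity. The map $v\mapsto(1-\gamma)a+\gamma v$ sends $L$ into $L$ and $P$ into $P$, and scales distances by $\gamma$. This gives the remaining claims. ∎

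From now on, $\rho=1$ refers to general regular costs and $\rho=2$ to symmetric regular costs. The last lemma records known convergence rates. A projection onto $L$ is a convex quadratic min-cost multicommodity flow problem.

**Lemma 2.4** *Let $F$ be regular.*

*(a) One evaluation of $F$ yields $v\in P$ with $g(v)\le H$.*

*(b) If $M$ is a power of two, then $M$ evaluations and at most $2M$ projections onto $L$ yield $z\in L$ with $g^*(z)\le2H/M^\rho$.*

*Proof:* Fix $z_1\in P$. For (a), let $v\in P$ minimize $F(z_1)\cdot v$. For $u\in P$,

$$F(v)\cdot(v-u)\le(F(v)-F(z_1))\cdot(v-u)\le H .$$

This proves (a), and also (b) for $M=1$.

Let $\rho=1$ and $M\ge2$. Following [13], take $M/2$ extragradient steps

$$w_i=\Pi_L(z_i-F(z_i)/\Lambda),\qquad z_{i+1}=\Pi_L(z_i-F(w_i)/\Lambda).$$

For $u\in P$, the properties of the projection $\Pi_L$ and the Lipschitz condition give

$$\begin{aligned}
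F(w_i)\cdot(z_{i+1}-u)&\le\tfrac\Lambda2\big(\|z_i-u\|^2-\|z_{i+1}-u\|^2-\|z_{i+1}-z_i\|^2\big),\\
F(z_i)\cdot(w_i-z_{i+1})&\le\tfrac\Lambda2\big(\|z_{i+1}-z_i\|^2-\|w_i-z_{i+1}\|^2-\|w_i-z_i\|^2\big),\\
(F(w_i)-F(z_i))\cdot(w_i-z_{i+1})&\le\tfrac\Lambda2\big(\|w_i-z_i\|^2+\|w_i-z_{i+1}\|^2\big).
\end{aligned}$$

Add these, use $F(u)\cdot(w_i-u)\le F(w_i)\cdot(w_i-u)$, and sum over $i$. The average $z$ of the $w_i$ then satisfies $g^*(z)\le H/M$.

Let $\rho=2$ and $F=\nabla f$. Then $f$ is convex on $L$, and

$$f(y)\ge f(\bar y)+F(\bar y)\cdot(y-\bar y)\ge f(\bar y)\qquad\forall\,y\in L.\tag{1}$$

So $f$ has a minimizer $x^*$ over $L$ in the compact set $P$. Nesterov's method [15, Theorem 2] applies to a convex function with $\Lambda$-Lipschitz gradient on a closed convex set. With $M$ gradients at feasible points and $2M$ projections, it finds a feasible $z$ with

$$f(z)-f(x^*)\le\frac{2\Lambda\|z_1-x^*\|^2}{M(M+1)}.$$

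By convexity, $g^*(z)\le f(z)-f(x^*)$. ∎

# 3 Conversion Between the Two Formulations

We begin with exact solutions. Recall the following conditions on $F$, each required for all $x,y$ in a given set.

- *Pseudomonotone:* $F(x)\cdot(y-x)\ge0$ implies $F(y)\cdot(y-x)\ge0$.
- *Quasimonotone:* $F(x)\cdot(y-x)>0$ implies $F(y)\cdot(y-x)\ge0$.
- *Strictly $f$-monotone:* $F(x)\ne F(y)$ implies $(F(y)-F(x))\cdot(y-x)>0$.

**Theorem 3.1** *Let $F$ be cycle-wise nonnegative on $L_S$. Let $x$ solve the formulation with feasible set $X\in\{L,P\}$, and let $\bar x$ be any strongly acyclic part of $x$. Then $\bar x$ solves both LVI and PVI under each of the following conditions:*

*(a) $F$ is pseudomonotone on $X$, and its restriction to $L_S$ is continuous at $\bar x$;*

*(b) $F$ is strictly $f$-monotone on $X$;*

*(c) $F$ is continuous and quasimonotone on $X$, and $F(x)\cdot u$ is not constant for $u\in X$.*

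*Proof:* Since $\bar x\in P$, it suffices to show that $\bar x$ solves LVI.

Under (a), we have

$$F(w)\cdot(w-x)\ge0\qquad\forall\,w\in L_S.\tag{2}$$

The same holds under (c), by an argument of Aussel and Hadjisavvas [1]. Choose $v\in X$ with $F(x)\cdot(v-x)>0$, and put $w_\gamma=w+\gamma(v-w)$ for $0<\gamma\le1$. Then $F(x)\cdot(w_\gamma-x)>0$, so $F(w_\gamma)\cdot(w_\gamma-x)\ge0$. Letting $\gamma\to0$ gives (2).

Now fix $u\in L$. Put $y_\gamma=\bar x+\gamma(u-\bar x)$, and let $\bar y_\gamma$ be a strongly acyclic part of $y_\gamma$. Then

$$\gamma F(\bar y_\gamma)\cdot(u-\bar x)=F(\bar y_\gamma)\cdot(y_\gamma-\bar y_\gamma)+F(\bar y_\gamma)\cdot(\bar y_\gamma-x)+F(\bar y_\gamma)\cdot(x-\bar x).$$

The middle term is nonnegative by (2). The other two are costs of nonnegative circulations at a flow in $L_S$, so they are nonnegative too. By Lemma 2.1(b), $\bar y_\gamma\to\bar x$ as $\gamma\to0$. Dividing by $\gamma$ and passing to the limit gives $F(\bar x)\cdot(u-\bar x)\ge0$.

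Under (b), the inequalities $F(x)\cdot(x-\bar x)\le0\le F(\bar x)\cdot(x-\bar x)$ force $F(\bar x)=F(x)$. For $u\in P$ we obtain

$$F(\bar x)\cdot(u-\bar x)=F(x)\cdot(u-x)+F(\bar x)\cdot(x-\bar x)\ge0 .$$

Lemma 2.1(a) extends this to $u\in L$. ∎

Parts (a) and (b) with $X=L$ contain Theorem 3.5 of [9]. We next apply the same linear program to an approximate solution.

**Theorem 3.2** *Let $F$ be $\Lambda$-Lipschitz and cycle-wise nonnegative on $P$. If $x\in L$ and $g^*(x)\le\varepsilon$, where $0<\varepsilon\le H$, then every strongly acyclic part of $x$ satisfies $g(\bar x)\le2\sqrt{H\varepsilon}$.*

*Proof:* Let $u\in P$, $\gamma=\sqrt{\varepsilon/H}$ and $y=\bar x+\gamma(u-\bar x)$. By Lemma 2.2,

$$\gamma F(y)\cdot(\bar x-u)=F(y)\cdot(\bar x-y)\le\varepsilon .$$

Since $\|F(\bar x)-F(y)\|\le\gamma\Lambda D$, we get $F(\bar x)\cdot(\bar x-u)\le\varepsilon/\gamma+\gamma H=2\sqrt{H\varepsilon}$. Now apply Lemma 2.1(a). ∎

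Further evaluations of $F$ reduce this loss. Projection methods do not stay in $P$, and applying Theorem 3.2 to their output would lose a square root again. We avoid this by removing cycles from an approximate solution, freezing most of the result, and repeating on the remaining demand.

**Theorem 3.3** *Let $F$ be regular, and let $x$ be an $\varepsilon$-solution of LVI or of PVI, with $0<\varepsilon\le H$. Let $N\ge0$ and $h=H/(N+1)^\rho$. With at most $N$ evaluations of $F$, we can construct $y\in P$ whose gap in both formulations satisfies*

$$g(y)\le\min\{43\sqrt{h\varepsilon},\ 448\,h\}.$$

*The construction uses $O(N)$ projections onto $L$, and $O(\log(N+2))$ instances of DECOMP and shortest path loadings.*

*Proof:* For $N=0$, use Theorem 3.2. For $N\ge1$, we first prove the following claim.

> If $M$ is a power of two, then for any regular cost function with constant $H$, $M$ evaluations yield a flow in $P$ with gap at most $112H/M^\rho$.

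For $M=1$ this is Lemma 2.4(a). Let $M\ge2$. Spend $M/2$ evaluations in Lemma 2.4(b), and apply DECOMP to the result. By Lemma 2.2 we obtain $a\in P$ with

$$g^*(a)\le2H(2/M)^\rho\le8H/M^\rho .$$

Form $F'$ as in Lemma 2.3 with $\gamma=1/8$. By induction, the other $M/2$ evaluations yield $v\in P$ with

$$g'(v)\le112\,(H/8)(2/M)^\rho\le56H/M^\rho .$$

By Lemma 2.3, the flow $(7a+v)/8$ has gap at most $(56+7\cdot8)H/M^\rho$. This proves the claim.

Now let $M$ be the largest power of two not exceeding $N$, and put $C=448h$. Since $M\ge(N+1)/2$, we have $112H/M^\rho\le C$. Let $a=\bar x$, so that $g^*(a)\le\varepsilon$, and let $\gamma=\min\{1,\sqrt{\varepsilon/C}\}$. Apply the claim to the function $F'$ of Lemma 2.3. We obtain $y\in P$ with

$$g(y)\le\gamma C+\frac{1-\gamma}{\gamma}\,\varepsilon .$$

The right side equals $2\sqrt{C\varepsilon}-\varepsilon$ if $\varepsilon\le C$, and equals $C$ otherwise. In both cases it is at most $\min\{2\sqrt{C\varepsilon},C\}$. The recursion has $O(\log(N+2))$ levels and halves $M$ at each one, which gives the operation counts. ∎

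The flow just constructed is a convex combination of several path flows, and it need not be strongly acyclic. For symmetric costs we can keep strong acyclicity at a slower rate.

**Theorem 3.4** *Let $F$ be regular and symmetric, and let $x$ be an $\varepsilon$-solution of LVI or of PVI, with $0<\varepsilon\le H$. With at most $N\ge0$ evaluations of $F$, and $O(N+1)$ instances of DECOMP and shortest path loadings, we can construct $y\in L_S$ with*

$$g(y)\le3\sqrt{H\varepsilon/(N+1)} .$$

*Proof:* For $N=0$, use Theorem 3.2. Otherwise write $F=\nabla f$ and put $y_0=\bar x$. Since $f$ has a minimizer over $L$ in $P$, convexity and (1) give $f(y_0)-\min_Lf\le\varepsilon$.

For $i=0,\dots,N-1$, evaluate $F(y_i)$, and use Lemma 2.1(a) to find $u_i\in P$ with $F(y_i)\cdot(y_i-u_i)=g(y_i)=:g_i$. Put $\gamma_i=\min\{1,g_i/H\}$, and let $y_{i+1}$ be a strongly acyclic part of $y_i+\gamma_i(u_i-y_i)$. By (1) and the Lipschitz condition,

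$$f(y_{i+1})\le f(y_i)-\gamma_ig_i+\tfrac12\gamma_i^2H\le f(y_i)-\min\{g_i^2/(2H),\ g_i/2\}.$$

The total decrease is at most $\varepsilon$, so the last minimum is at most $\varepsilon/N$ for some $i$. As $\varepsilon\le H$, the smallest $g_i$ is at most $2\sqrt{H\varepsilon/N}\le3\sqrt{H\varepsilon/(N+1)}$. ∎

# 4 Counterexamples to Stronger Conversions

We now show that the bounds of Section 3 are sharp. In the lower bounds we may assume that a method makes exactly $N$ evaluations. We put $k=N+1$ and regard the output as the $k$th point chosen by the method.

## 4.1 The Hypotheses and the Constant in Theorems 3.1 and 3.2

Take one unit of demand and two parallel arcs from the origin to the destination, with flows $x_1,x_2$. Attach a directed cycle of two arcs at the origin, with flow $t$. Let $x$ be the flow $(x_1,x_2,t)=(0,1,1)$. Its only strongly acyclic part is $\bar x=(0,1,0)$.

First, let $F_1=-F_2=\frac12\big(x_1-2\sqrt\varepsilon(1-t)\big)$, and give each cycle arc the cost $\varepsilon t/2$. For two flows in $L$ we have $\Delta F\cdot\Delta x=(\Delta x_1+\sqrt\varepsilon\,\Delta t)^2$, so $F$ is monotone. On $P$ we have $\Lambda=1/2$ and $D^2=2$, so $H=1$. Also $g(x)=\varepsilon$ and $g(\bar x)=2\sqrt\varepsilon$. Thus the constant $2$ in Theorem 3.2 is exact.

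Next, let $F_2=\max\{\eta,1-t\}$ with $0\le\eta<1$, and let all other costs be zero. Then $g(x)=\eta$ and $g(\bar x)=1$. For $\eta>0$, $F$ is pseudomonotone and $1$-Lipschitz. So pseudomonotonicity does not suffice for DECOMP to convert approximate solutions. For $\eta=0$, $F$ is quasimonotone, so the last condition in Theorem 3.1(c) is needed.

Finally, attach a second cycle with flow $t'$. Give the two cycles the total costs $t'$ and $-t$, and give the parallel arcs cost zero. This $F$ is monotone, and is cycle-wise nonnegative on $L_S$ but not on $L$. Theorem 3.1 applies to it, while the theorem of [9] does not.

## 4.2 The Output Is a Path Flow

**Theorem 4.1** *Let $\rho\in\{1,2\}$, $0<\varepsilon\le H$, $N\ge0$ and $h=H/(N+1)^\rho$. There are a one-commodity network with $O((N+1)^2)$ arcs and a flow $x\in L$ with the following property. For every method that makes $N$ evaluations and returns $y\in P$, there is a regular $F$ with constant $H$ such that*

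$$g(x)\le\varepsilon,\qquad g(y)\ge\tfrac1{128}\min\{\sqrt{h\varepsilon},\,h\}.$$

*This $F$ is affine if $\rho=1$ and symmetric if $\rho=2$.*

*Proof:* **The network.** Connect $2k^2$ pairs of parallel arcs in series, and send a demand of $2$ through them. Attach a directed cycle of two arcs at the origin. The diameter of $P$ is $D=4k$.

Let $\xi_j\in[-1,1]$ be half the difference of the two flows in pair $j$. Divide the pairs into $k$ blocks of size $2k$. We will choose vectors $w_i\in[-1,1]^{2k^2}$, with $w_i$ supported on block $i$ and $\|w_i\|^2=k$. Define linear functions of the arc flows by

$$z_i=w_i\cdot\xi/k\quad(1\le i\le k),\qquad \tau=\frac{\text{sum of the flows on the two cycle arcs}}{2\sqrt k}.$$

Their gradients are orthogonal and have squared norm $1/(2k)$. On $P$ we have $\tau=0$. Every $\zeta\in[0,1]^k$ is the value of $z$ at some flow in $P$, namely the one with $\xi=\sum_i\zeta_iw_i$. Let $x$ be the flow with $\xi=0$ and $\tau=1$.

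**The costs.** Put $\beta=\frac12\min\{1,\sqrt{\varepsilon/h}\}$ and $z_0=\beta(1-\tau)$. Let

$$F=G_0\nabla\tau+\sum_{i=1}^kG_i\nabla z_i,$$

where $G=(G_0,\dots,G_k)$ is the following function of $(\tau,z_1,\dots,z_k)$.

For $\rho=1$, let $G_0=\beta^2\tau/2$ and $G_i=z_i-z_{i-1}$. We use the identity

$$\sum_{i=1}^k(z_i-z_{i-1})z_i=\tfrac12\sum_{i=1}^k(z_i-z_{i-1})^2+\tfrac12z_k^2-\tfrac12z_0^2.\tag{3}$$

Applied to differences, for which $\Delta z_0=-\beta\Delta\tau$, it shows that $G$ is monotone.

For $\rho=2$, let $G$ be the gradient of the convex function

$$\beta^2\tau/k+\sum_{i=1}^k\varphi(z_{i-1}-z_i),\qquad\text{where }\varphi'(s)=\min\{s_+,\beta/k\}.$$

In both cases $G_0\ge0$ on $L$, so $F$ is cycle-wise nonnegative. The linear part of the map $(\tau,z)\mapsto(z_i-z_{i-1})_i$ has norm at most $2$, so $G$ is $4$-Lipschitz. Hence $F$ is regular with $\Lambda=2/k$ and constant $32k$. At $x$ we have $G_i=0$ for $i\ge1$, so

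$$g(x)=G_0\le\beta^2/k^{\rho-1}.$$

**The choice of the $w_i$.** After the method selects its $l$th point, choose $w_l$ orthogonal to the vectors $\xi$ of the first $l$ points. To see that this is possible, intersect the cube $[-1,1]^{2k}$ with these at most $k$ hyperplanes. A vertex of the intersection has at least $k$ entries equal to $\pm1$, and can be scaled down to squared norm $k$.

At the $l$th point we then have $z_i=0$ for all $i\ge l$, and hence $G_i=0$ for all $i>l$. So the value of $F$ there is determined by $w_1,\dots,w_l$, and the later choices are consistent with it.

**The output.** At $y$ we have $\tau=0$, $z_0=\beta$ and $z_k=0$. For $\rho=1$, compare $y$ with the flow having $\zeta=\mathbf 1$. By (3),

$$g(y)\ge\sum_{i=1}^kG_i(z_i-1)\ge-\beta^2/2+\beta\ge\beta/2 .$$

For $\rho=2$, put $\pi_i=\varphi'(z_{i-1}-z_i)$ and $\pi_{k+1}=0$, so that $G_i=\pi_{i+1}-\pi_i$. Then

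$$\sum_{i=1}^kG_iz_i=\sum_{i=1}^k\pi_i(z_{i-1}-z_i)-\pi_1\beta\ge-\beta^2/k .$$

Since $z_0-z_k=\beta$, some index $l$ has $\pi_l=\beta/k$. Take $\zeta_i=1$ for $i\ge l$ and $\zeta_i=0$ otherwise. Then $\sum_iG_i\zeta_i=-\beta/k$, so $g(y)\ge(\beta-\beta^2)/k\ge\beta/(2k)$.

Thus $g(y)\ge\beta/(2k^{\rho-1})$ in both cases. Multiplying $F$ by $H/(32k)$ makes its constant $H$, and gives $g(x)\le\beta^2h/32\le\varepsilon$ and $g(y)\ge\beta h/64$. ∎

In particular, keeping the gap within a fixed multiple of $\varepsilon$ takes $\Omega((H/\varepsilon)^{1/\rho})$ evaluations as $\varepsilon/H\to0$. This is the order needed to solve the problem with no starting solution.

## 4.3 The Output Is Strongly Acyclic

The next network forces a method to remove cycles one at a time. Each removal makes a new route attractive, and using that route creates the next cycle to be removed.

**Theorem 4.2** *Let $N\ge0$, $\varepsilon>0$ and $H\ge10^7(N+1)^3\varepsilon$. There are a network with a single destination and a flow $x\in L$ with the following property. For every method that makes $N$ evaluations and returns $y\in L_S$, there is a symmetric regular $F$ with constant $H$ such that*

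$$g(x)\le\varepsilon,\qquad g(y)\ge\tfrac1{6000}\sqrt{H\varepsilon/(N+1)} .$$

*Proof:* Put $K=\lceil\sqrt{Hk/(34\varepsilon)}\,\rceil$. The hypothesis gives $K\ge512k^2$.

**The network.** Take nodes $a,b,c_1,\dots,c_K$ and an arc $(a,b)$. For each $j=1,\dots,K$, add arcs $(a,c_j)$ and $(c_j,b)$, with flows $p_j$ and $r_j$. Add also a directed *return path* $j$ of $K$ arcs from $c_j$ to $a$. Return path $0$ is a directed cycle of $K$ arcs through $a$. The other nodes of all return paths are new. There is a demand $K$ from $a$ to $b$, and a demand $1$ from each $c_j$ to $b$.

On $\Re^n$, let $t_j$ be the mean flow on the arcs of return path $j$, and let $R$ be $2K$ minus the flow on $(a,b)$. On $L$, flow conservation gives

$$r_j=1+p_j-t_j,\qquad R=\sum_{j=1}^Kr_j.\tag{4}$$

For $j\ge1$, only the commodity starting at $c_j$ has a simple path using return path $j$. So on $P$ we have $t_0=0$ and $0\le t_j\le1$. On $P$ the flows $p_j$ sum to at most $2K$, and so do the flows entering $b$. We may therefore take $D^2=K^2+8K^2+8K^2=17K^2$.

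Because there is only one destination, every nonnegative flow satisfying the aggregate conservation equations lies in $L$. Hence the support of a strongly acyclic flow contains no directed cycle. By (4), on $L_S$ we have

$$t_0=0,\qquad\text{and}\qquad t_j>0\ \Longrightarrow\ r_j\le1\quad(j\ge1).\tag{5}$$

Let $x$ be the flow with $t_0=\dots=t_K=1$ and $p=r=0$.

**The costs.** Put $j_0=0$. We will choose distinct labels $j_1,\dots,j_k\in\{1,\dots,K\}$. Define affine functions, called *pieces*, by

$$B=\frac{2R}{K},\qquad T_i=t_{j_i}-\frac{i}{16k}\quad(0\le i<k),\qquad S_i=\frac{3-r_{j_i}}{8}\quad(1\le i\le k).$$

Let

$$\psi=\sum_{i=1}^k\max\{B,T_0,\dots,T_{i-1},S_i\},\qquad e(y)=\min_{w\in\Re^n}\Big\{\psi(w)+\tfrac12\|w-y\|^2\Big\},$$

and let $F$ be the gradient of the convex function $e+\frac12(R-K/32)_+^2$.

Write $w(y)$ for the minimizer defining the Moreau envelope $e(y)$. The gradient $\nabla e$ is $1$-Lipschitz, and $\nabla e(y)=y-w(y)\in\partial\psi(w(y))$. Thus $\nabla e(y)$ is a sum of $k$ vectors. The $i$th is a convex combination of the gradients of the pieces that attain the $i$th maximum at $w(y)$.

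It follows that the arcs $(a,c_j)$ have zero cost and that the arcs of return paths have nonnegative cost. Directed cycles use no other arcs. So $F$ is symmetric and regular, with $\Lambda=2$ and constant $34K^2$.

The same description shows that passing from $y$ to $w(y)$ changes each $t_j$ by at most $k/K$, each $r_j$ by at most $1/8$, and $R$ by at most $2k/K$. Whatever the labels are, $w(y)$ therefore lies in the open set

$$U(y)=\Big\{w\;\Big|\;|t_j(w)-t_j(y)|<\tfrac1{32k},\ \ |r_j(w)-r_j(y)|<\tfrac14\ \text{ for all }j,\ \ |R(w)-R(y)|<1\Big\}.$$

On $U(y)$, every piece differs from its value at $y$ by less than $1/32$. A local minimizer of a convex function is global, so $F(y)$ is determined by the restriction of $\psi$ to $U(y)$.

On $U(x)$, the piece $T_0$ exceeds all others. Hence $F(x)=k\nabla t_0$ and $g(x)=k$.

**The choice of the labels.** When the method selects its $l$th point $y$, let $j_l$ maximize $t_j(y)$ over the indices in $\{1,\dots,K\}$ not yet used. Then

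$$\max\{B(y),\,t_{j_l}(y)\}\ge1/2.\tag{6}$$

Indeed, if $t_{j_l}(y)<1/2$, then by (4) at least $K/2$ indices have $r_j(y)>1/2$, so $R(y)\ge K/4$.

Let $l<k$, and consider any choice of the later labels. On $U(y)$ we have $T_i<T_l$ for $l<i<k$. By (6), we also have $S_i<13/32<\max\{B,T_l\}$ on $U(y)$ for every $i$. So each term of $\psi$ with $i>l$ equals $\max\{B,T_0,\dots,T_l\}$ on $U(y)$. The terms with $i\le l$ involve only $j_0,\dots,j_l$. Thus $F(y)$ does not depend on the later labels, and the answers given to the method are consistent.

**The output.** Let $y\in L_S$ be the output. For $1\le i\le k$, define $u^i\in P$ as follows. Each unit demand takes its return path and then $(a,b)$. The large demand sends $K/32$ through $c_{j_i}$ and the rest along $(a,b)$. Thus $R(u^i)=K/32$.

Let $Q$ be a piece that attains one of the maxima at $w(y)$. We claim that $Q(y)-Q(u^i)\ge-1$. This is clear for $B$ and for the $T_l$. If $Q=S_l$, then $S_l\ge B$ at $w(y)$, so $S_l(y)\ge B(y)-1/16\ge-1/16$, while $S_l(u^i)\le3/8$. This proves the claim.

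Each of the $k$ terms therefore contributes at least $-1$ to $\nabla e(y)\cdot(y-u^i)$. Moreover,

$$g(y)\ge F(y)\cdot(y-u^i)=\nabla e(y)\cdot(y-u^i)+(R(y)-K/32)_+^2.\tag{7}$$

If $R(y)>K/16$, then (7) gives $g(y)\ge(K/32)^2-k\ge K/512$.

If $R(y)\le K/16$, then $B(y)\le1/8$, and (6) gives $t_{j_k}(y)>0$. Let $i$ be the least index with $t_{j_i}(y)>0$. By (5), we have $i\ge1$ and $S_i(y)\ge1/4$. Also $T_l(y)\le0$ for $l<i$. So $S_i$ alone attains the $i$th maximum on $U(y)$, and this term contributes

$$S_i(y)-S_i(u^i)=\frac{K/32-r_{j_i}(y)}8\ge\frac K{256}-1 .$$

Now (7) gives $g(y)\ge K/256-k\ge K/512$.

Finally, multiply $F$ by $H/(34K^2)$, which makes its constant $H$. Then $g(x)=Hk/(34K^2)\le\varepsilon$. Since $K\le2\sqrt{Hk/(34\varepsilon)}$,

$$g(y)\ge\frac{H}{34\cdot512\,K}\ge\frac{\sqrt{H\varepsilon/k}}{1024\sqrt{34}}\ge\frac{\sqrt{H\varepsilon/k}}{6000}.$$

∎

# 5 Application to Elastic Demand

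Hagstrom and Tseng ask for an extension to elastic demand. When demands are bounded and an inverse demand function exists, one follows from the standard excess-demand construction [6].

Let the demand vector $\delta$ range over $0\le\delta\le d$, and let $\theta(\delta)$ be the inverse demand. The link formulation asks for $\delta$ and a link flow $x$ meeting it such that

$$F(x)\cdot(u-x)-\theta(\delta)\cdot(\delta'-\delta)\ge0$$

for all feasible pairs $(u,\delta')$. The path formulation is the same with path flows.

Give each commodity $j$ a new origin with fixed demand $d_j$ and two outgoing arcs. The first leads to the old origin and has cost zero. The second leads to the destination, carries $d_j-\delta_j$, and has cost $\theta_j(\delta)$. LVI and PVI on the enlarged network are exactly the two elastic formulations, with the same gaps.

No arc enters a new origin, so no new cycle appears and no sign condition on $\theta$ is needed. The flows on the two new arcs have a fixed sum, so DECOMP leaves $\delta$ unchanged. Theorems 3.1–3.4 therefore hold for elastic demand. Their monotonicity, continuity and symmetry hypotheses are then imposed on $(F,-\theta)$, the cycle condition is required for all $\delta$, and $\Lambda$ and $D$ refer to the enlarged network.

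# 6 Summary

For exact solutions, the linear program of Gallager converts either formulation into both, with the sign condition needed only on strongly acyclic flows (Theorem 3.1). For approximate solutions with regular costs, it loses a square root (Theorem 3.2). We have found, up to absolute constants, how much of this loss a deterministic method can recover with $N$ cost evaluations when the output is a path flow (Theorems 3.3 and 4.1). For symmetric regular costs and $(N+1)^3\le10^{-7}H/\varepsilon$, we have also found the optimal rate for strongly acyclic output, and it is strictly slower (Theorems 3.4 and 4.2).

Some questions remain. For asymmetric regular costs and strongly acyclic output, Theorems 3.2 and 4.1 match only when $N$ is bounded, and we do not know the optimal dependence on $N$. Our lower bounds concern deterministic methods on networks that grow with $N$ or $H/\varepsilon$, so randomization or special network structure may allow better rates. Finally, we have counted cost evaluations and flow subproblems, and have not analyzed the effect of solving those subproblems inexactly.
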